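\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\dd}{\,\mathsf{d}}

\title{Localized conformal prediction in infinite dimensions:\\
the random centre finds the right neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly localized conformal prediction (RLCP) centres its kernel at a noisy copy of the test feature. The noise was introduced to obtain finite-sample guarantees, and the known asymptotic theory gives the same local coverage with or without it. We ask whether the noise can change the limit itself, and show that it can. For features in an infinite-dimensional Hilbert space, consider Gaussian weights with bandwidth $h_n$ whose centre is perturbed by i.i.d.\ sub-Gaussian noise. We prove that test-conditional coverage converges to $1-\alpha$ at almost every feature value, for every distribution with nonatomic conditional scores, if and only if the noise is exactly that of RLCP, $h_n\to0$, and $\liminf h_n^2\log n>0$. No density, moment or smoothness condition is needed.

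Kernels centred at the test point fail in a classical model: the nearest neighbours of a Brownian path with random volatility $\sigma$ have volatility $\sigma/\sqrt2$. Nominal $90\%$ intervals for the next increment then have limiting coverage $75.5\%$, for every local weighting that decreases with distance. Recalibrating the level does not restore local coverage. The failure already occurs in finite dimension $d\gg\log n$.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} localized conformal prediction, conditional coverage, universal consistency, functional data, stochastic localization

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d.\ from a distribution $P$, with $Y_{n+1}$ unobserved. Given a pretrained real-valued score $s$, write $S_i=s(X_i,Y_i)$. When $X_{n+1}=x$, a localized method computes a threshold $\hq_n(x)$ from the scores of points that resemble $x$, and reports
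\[\hC_n(x)=\{y:s(x,y)\le\hq_n(x)\}.\]
Let $F_x$ be the conditional distribution function (CDF) of the score given $X=x$, with $F_x(+\infty)=1$. The coverage that this set achieves at $x$ is
\[c_n(x)=F_x(\hq_n(x)).\]
This depends on the calibration data and on any randomization in the method. Its mean is the test-conditional coverage $\P\{Y_{n+1}\in\hC_n(X_{n+1})\mid X_{n+1}=x\}$.

\paragraph{Universal local validity.} Informative methods cannot guarantee test-conditional coverage for all $P$ at a fixed sample size \citep{vovk,lei}. They may still attain it in the limit for each $P$. Call $P$ \emph{regular} if $F_x$ has no atoms for $P_X$-almost every $x$. This places no condition on $P_X$, or on how $F_x$ varies with $x$. We call a method \emph{universally locally valid} if, for every score and every regular $P$,
\begin{equation}\label{eq:universal}
c_n(x)\to1-\alpha\ \text{ in probability, for $P_X$-almost every $x$.}
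\end{equation}
Here and throughout, $\alpha\in(0,1)$ is fixed. By dominated convergence, \eqref{eq:universal} gives asymptotic coverage $1-\alpha$ on every set of positive probability, and under every absolutely continuous covariate shift.

\subsection{Background: where should the kernel be centred?}

\citet{guan} weights the calibration scores by a kernel centred at $X_{n+1}$. Following \citet{hb}, we call the resulting method baseLCP, and we write calLCP for Guan's recalibrated, marginally valid version. Hore and Barber's RLCP centres the kernel at a random ``synthetic prototype'' $\tX_{n+1}$ instead. They prove that RLCP is valid conditional on the prototype, and deduce approximate coverage on sets with small boundary and under smooth covariate shifts.

The asymptotic results for these methods look alike. With Euclidean features that have a density, and a conditional score law that varies continuously, both constructions attain test-conditional coverage in the limit under suitable conditions \citep{guan,hb}. \citet{min} obtain the same rate for calLCP and RLCP up to logarithms, and \citet{conrad} give high-probability bounds for RLCP under H\"older conditions. One might conclude that moving the centre by one bandwidth is irrelevant as the bandwidth shrinks. Yet the simulations of \citet[Section 5.1.2]{hb} show calLCP and RLCP separating as the dimension grows. This suggests our question:
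\begin{quote}
\emph{Does the random centre change the set of distributions on which localization works at all?}
\end{quote}

\subsection{Our contributions}

We work in a separable Hilbert space, which covers functional data as well as every finite dimension.
\begin{enumerate}[label=(\textbf{C\arabic*})]
\item RLCP with the Gaussian kernel is universally locally valid exactly when $h_n\to0$ and $\liminf h_n^2\log n>0$ (Theorem~\ref{thm:main}). It also satisfies a finite-sample bound with no dimension-dependent constant (Theorem~\ref{thm:finite}).
\item The noise must be exactly right. If its coordinates follow any other sub-Gaussian law, even one with the same variance, then no bandwidth sequence gives universal local validity (Theorem~\ref{thm:main}).
\item For Brownian motion with random volatility, we compute the limiting local coverage of baseLCP and calLCP. It is incorrect, and it is the same for Gaussian, box and nearest-neighbour weights, however the bandwidth is tuned on the features (Theorem~\ref{thm:bm}).
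\end{enumerate}

\paragraph{Organization of the paper.} Section~\ref{sec:methods} defines the methods. Section~\ref{sec:theory} gives the general theory, and Section~\ref{sec:bm} treats the Brownian model. Section~\ref{sec:discussion} discusses related work and derandomization, and shows that no method can dispense with regularity. The longer proofs are in the Appendix.

\section{Local weights in a Hilbert space}\label{sec:methods}

Fix an orthonormal basis, so that the feature space is $\ell^2$. Let $\nu$ be a law on $\RR$ that is centred and sub-Gaussian: for some $\tau>0$, $\int e^{\lambda z}\nu(\mathsf{d}z)\le e^{\tau^2\lambda^2/2}$ for all $\lambda$. Let $\xi=(\xi_1,\xi_2,\dots)$ have i.i.d.\ coordinates from $\nu$, independent of the data. Although $\xi$ need not lie in $\ell^2$, the series $\langle\xi,u\rangle=\sum_j\xi_ju_j$ converges almost surely for each $u\in\ell^2$. For $X_{n+1}=x$ and a bandwidth $h>0$, set
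\begin{equation}\label{eq:weights}
K(v)=\exp\left\{-\frac{\|v-x\|^2}{2h^2}+\frac{\langle\xi,v-x\rangle}{h}\right\},
\qquad w_i=\frac{K(X_i)}{\sum_{j=1}^{n+1}K(X_j)}.
\end{equation}
In $\RR^d$, these are the weights of a Gaussian kernel centred at $x+h\xi$. For these or any other weights summing to one, define
\begin{equation}\label{eq:threshold}
\hF(q)=\sum_{i=1}^nw_i\ind\{S_i\le q\},\qquad \hq_n(x)=\inf\{q\in\RR:\hF(q)\ge1-\alpha\}.
\end{equation}
The threshold is $+\infty$ exactly when $w_{n+1}>\alpha$.

\paragraph{baseLCP and calLCP.} The choice $\nu=\delta_0$ gives baseLCP. For calLCP, we use the representation in \citet[Proposition 2]{hb}. Let $w_{i,j}$ be the weight of point $j$ when the kernel is centred at $X_i$, and let $T_i=\sum_jw_{i,j}\ind\{S_j<S_i\}$. Then calLCP covers $Y_{n+1}$ exactly when
\begin{equation}\label{eq:cal}
T_{n+1}\le\textnormal{Quantile}_{1-\alpha}(T_1,\dots,T_{n+1}).
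\end{equation}

\paragraph{RLCP.} The choice $\nu=\calN(0,1)$ gives RLCP, with prototype $\tX_{n+1}=X_{n+1}+h\xi\in\RR^\NN$. By the Cameron--Martin formula, $v+h\xi$ has density
\[H(v,\tilde x)=\exp\left\{\langle\tilde x,v\rangle/h^2-\|v\|^2/(2h^2)\right\}\]
with respect to $\calN(0,h^2)^{\otimes\NN}$. Since $H(v,x+h\xi)\propto K(v)$ as a function of $v$, this is Hore and Barber's construction, and their proof of marginal validity applies unchanged. Moreover, by Bayes' rule,
\begin{equation}\label{eq:posterior}
\mu_{x,h}(\mathsf{d}v)=\frac{K(v)\,P_X(\mathsf{d}v)}{Z},\qquad Z=\int K\dd P_X,
\end{equation}
is the conditional law of $X_{n+1}$ given $\tX_{n+1}=x+h\xi$. We have $0<Z<\infty$ almost surely, because $K>0$ and $\E K(v)=1$ for every $v$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{A differentiation property of the random centre}

In $\RR^d$, local averaging is consistent without smoothness assumptions because averages over small balls converge almost everywhere to the value at the centre \citep{devroye,gkp}. This differentiation theorem is false in Hilbert space \citep{preiss}. Randomizing the centre restores it.

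Let $\phi$ be a measurable map from $\ell^2$ to a separable metric space with metric $\rho\le1$. With $\nu=\calN(0,1)$, define
\[
A_h(x)=\E\int\rho\big(\phi(v),\phi(x)\big)\,\mu_{x,h}(\mathsf{d}v),\qquad
\calR_\phi(h)=\inf_G\Big(\E\,\rho\big(\phi(X),G(X+h\xi)\big)^2\Big)^{1/2},
\]
where $X\sim P_X$ and $G$ ranges over measurable maps. Thus $A_h(x)$ is the localization bias at $x$, and $\calR_\phi(h)$ is the error of the best guess of $\phi(X)$ from the prototype.

\begin{proposition}[Differentiation with a random centre]\label{prop:diff}
For every $P_X$ and $\phi$, and every countable set $I\subset(0,h]$,
\[\Big\|\sup_{h'\in I}A_{h'}\Big\|_{L^2(P_X)}\le3\,\calR_\phi(h).\]
Moreover, $\calR_\phi(h)\to0$ as $h\to0$. Consequently, if $h_n\to0$, then $A_{h_n}(x)\to0$ for $P_X$-almost every $x$.
\end{proposition}

The proof places the prototypes for all bandwidths on one probability space, where they form a stochastic localization process \citep{eldan,elalaoui}. It then uses the martingale arguments of \citet{doob} and \citet{rota}.

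\begin{proof}
Let $W$ be a sequence of independent standard Brownian motions, independent of $X$. Put $y_t=tX+W_t$ and $\calF_t=\sigma(y_u:u\le t)$. For $t=h^{-2}$, the pair $(X,y_t/t)$ has the law of $(X,X+h\xi)$. The bridge $(y_u-uy_t/t)_{u\le t}$ is independent of $(X,y_t)$. Hence the conditional law $\mu_t$ of $X$ given $\calF_t$ depends only on $y_t$, and is given by \eqref{eq:posterior}.

Fix $G$ and let $D=\rho(\phi(X),G(y_t/t))$. For $t'\ge t$, the triangle inequality gives
\[\int\rho\big(\phi(v),\phi(X)\big)\,\mu_{t'}(\mathsf{d}v)\le\E[D\mid\calF_{t'}]+D.\]
Let $D^*$ be the supremum of $\E[D\mid\calF_{t'}]$ over $t'=(h')^{-2}$, $h'\in I$. Taking expectations given $X$, we obtain $\sup_{h'\in I}A_{h'}(X)\le\E[D^*+D\mid X]$. Doob's maximal inequality gives $\|D^*\|_2\le2\|D\|_2$, which proves the first claim.

Since $y_t/t\to X$ coordinatewise, $X$ is almost surely $\calF_\infty$-measurable. Given $\epsilon>0$, separability provides a finite-valued $\phi'$ with $\E\rho(\phi(X),\phi'(X))^2\le\epsilon^2$. By L\'evy's zero--one law, the posterior mode of $\phi'(X)$, which is a function of $y_t$, equals $\phi'(X)$ with probability tending to one. Thus $\limsup_{h\to0}\calR_\phi(h)\le\epsilon$. Finally, $\sup_{n\ge m}A_{h_n}$ decreases in $m$ and tends to zero in $L^2(P_X)$, so it tends to zero almost everywhere.
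\end{proof}

\subsection{A characterization of universal local validity}

We can now state the main result.

\begin{theorem}[Universal local validity]\label{thm:main}
On $\ell^2$, the method \eqref{eq:weights}--\eqref{eq:threshold} with noise law $\nu$ and bandwidths $h_n$ is universally locally valid if and only if
\[
\textnormal{(i) } h_n\to0,\qquad
\textnormal{(ii) } \liminf_{n\to\infty}h_n^2\log n>0,\qquad
\textnormal{(iii) } \nu=\calN(0,1).
\]
If \textnormal{(i)} and \textnormal{(ii)} hold but \textnormal{(iii)} fails, there is a regular $P$ with compactly supported features, and a set $B$ with $P_X(B)=1/2$, such that
\[\liminf_{n\to\infty}\P\{Y_{n+1}\in\hC_n(X_{n+1})\mid X_{n+1}\in B\}=0.\]
\end{theorem}

For example, RLCP with $h_n=(\log n)^{-1/2}$ works for every regular distribution, in every dimension. Condition (ii) is the infinite-dimensional counterpart of $nh_n^d\to\infty$. If $P_X$ is supported on $\RR^d$, that familiar condition suffices in place of (ii); see the end of Appendix~\ref{app:suff}.

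\paragraph{Why must the noise match the kernel?} Consider a single coordinate. Draw a value from its population, add noise, and then draw a neighbour from the population using the kernel weights. With RLCP's noise, this is a step of a Gibbs sampler, so the neighbour has the same law as the original value. With any other noise, the neighbour's law can be slightly distorted. A second subpopulation that leans towards the distortion then receives slightly more weight than the test point's own. The advantage multiplies across coordinates, until the wrong subpopulation receives all the weight. Appendix~\ref{app:nec} turns this into a proof.

\subsection{A finite-sample bound for any bandwidth}

A particular distribution may allow bandwidths much smaller than (ii) does. The next result covers these too, on average over the test feature. Write $\calR_F(h)$ for $\calR_\phi(h)$ with $\phi(x)=F_x$ and $\rho$ the supremum distance. Proposition~\ref{prop:diff} applies because the continuous CDFs form a separable space under this distance.

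\begin{theorem}[Dimension-free error bound]\label{thm:finite}
For every regular $P$, every $n$ and every $h>0$, RLCP satisfies
\[\E\big|c_n(X_{n+1})-(1-\alpha)\big|\le2\,\calR_F(h)+5\sqrt{\E w_{n+1}}.\]
In particular, the left-hand side tends to zero whenever $h_n\to0$ and $w_{n+1}\to0$ in probability.
\end{theorem}

The condition $w_{n+1}\to0$ says only that, at each nominal level, the threshold is finite with probability tending to one. So once RLCP is local and informative, it is asymptotically correct. We show next that this implication fails when the kernel is centred at the test point.

\section{Example: Brownian motion with random volatility}\label{sec:bm}

Let $\sigma$ be uniform on $[a,b]$, where $0<a<b$. The feature $X\in L^2[0,1]$ is $\sigma$ times an independent standard Brownian motion. In the Karhunen--Lo\`eve basis, the model is
\begin{equation}\label{eq:model}
X^{(j)}=\sigma\sqrt{\lambda_j}\,\zeta_j\quad(j\ge1),\qquad
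\lambda_j=\frac{1}{\pi^2(j-1/2)^2},\qquad Y=\sigma^p\zeta_0,\qquad s(x,y)=|y|,
\end{equation}
where the $\zeta_j$ are independent standard Gaussians and $p>0$. For $p=1$, the response is the increment of the process over the next unit of time. The path determines $\sigma$, so $F_X(q)=\Psi(q/\sigma^p)$, where $\Psi$ is the CDF of $|\zeta_0|$. This distribution is regular, and Theorems~\ref{thm:main} and~\ref{thm:finite} apply to RLCP.

We give the competing methods considerable freedom. They use the first $d_n\in\NN\cup\{\infty\}$ coordinates, through
\[D_i=\sum_{j\le d_n}\big(X_i^{(j)}-X_{n+1}^{(j)}\big)^2,\qquad w_i\propto k_n(D_i)\quad(i\le n+1).\]
Here $k_n\ge0$ is any nonincreasing function with $k_n(0)>0$, and it may depend on the features. We require only that the weights be local and informative:
\begin{equation}\label{eq:local}
\sum_iw_i\ind\{D_i>\epsilon\}\to0\ \text{ for each $\epsilon>0$},\qquad\text{and}\qquad w_{n+1}\to0,
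\end{equation}
both in probability. This covers Gaussian and box kernels whenever $h_n\to0$ and $w_{n+1}\to0$. It also covers $k$ nearest neighbours with $k\to\infty$ and $k/n\to0$. For calLCP, the same rule is applied symmetrically at all $n+1$ points.

\begin{theorem}[The neighbours have the wrong volatility]\label{thm:bm}
Assume \eqref{eq:model}, \eqref{eq:local} and $d_n/\log n\to\infty$. Let $\sigma_i$ be the volatility of point $i$, let $\sigma=\sigma_{n+1}$, and set
\[\sigma_*=\max\{a,\sigma/\sqrt2\},\qquad r(\sigma)=(\sigma_*/\sigma)^p.\]
Then the following limits hold in probability.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For each $\eta>0$, $\sum_{i\le n}w_i\ind\{|\sigma_i-\sigma_*|\ge\eta\}\to0$.
\item For baseLCP, $c_n(X_{n+1})\to\Psi(z\,r(\sigma))$, where $\Psi(z)=1-\alpha$.
\item For calLCP, $\P\{Y_{n+1}\in\hC_n(X_{n+1})\mid X_{n+1}\}\to\Psi(z'r(\sigma))$, where $z'$ solves $\E\Psi(z'r(\sigma))=1-\alpha$.
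\end{enumerate}
\end{theorem}

Take $p=1$ and $\alpha=0.1$. On paths with $\sigma\ge\sqrt2a$, the coverage of baseLCP tends to $\Psi(1.645/\sqrt2)\approx0.755$. Recalibration corrects only the average, since $r$ is not constant. If $b\le\sqrt2a$, every path draws its neighbours from volatility $a$, and the limit in (c) is exactly that of split conformal prediction. In this case localization has no asymptotic effect. As $p$ grows, that limit approaches zero on the most volatile $\alpha$ fraction of paths, and one on the rest.

\paragraph{Where does $\sqrt2$ come from?} Appendix~\ref{app:bm} shows that a Gaussian kernel centred at a path of volatility $\sigma$ gives paths of volatility $u$ an average weight of $\exp\{-(J(u)+o(1))/h\}$, where
\begin{equation}\label{eq:J}
J(u)=\frac u2+\frac{\sigma^2}{4u}.
\end{equation}
This is minimized at $u=\sigma/\sqrt2$. Informally, a neighbour must match the low frequencies of the test path, but at high frequencies it does better by staying small. RLCP's noise adds just enough high-frequency energy to the centre to cancel this preference.

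\section{Discussion and extensions}\label{sec:discussion}

The random centre was designed for a finite-sample purpose. We have shown that, among i.i.d.\ sub-Gaussian perturbations of a Gaussian kernel, it is also the only one under which localization works for every regular distribution. These results identify limits. They give no convergence rate that is uniform in $P$, and we do not claim that they account quantitatively for the simulations of \citet{hb}.

\subsection{Related work}

\paragraph{Conditional coverage of localized methods.} The closest results are those of \citet[Appendix A.3]{hb}, \citet{min} and \citet{conrad}. Their consistency statements for RLCP use a Euclidean design density, together with continuity in $x$ of the conditional score law or its quantiles. Theorem~\ref{thm:main} removes these assumptions and gives necessary conditions, though it does not improve the rates available when they hold. The boundary bound of \citet[Theorem 2]{hb} is vacuous in our setting, since $\|X-\tX\|=\infty$. Theorem~\ref{thm:finite} relies on reading the RLCP weights as posterior probabilities, as in \citet{hb} and \citet{bt}.

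\paragraph{Universal consistency.} The Euclidean theory of local averaging is due to \citet{stone}, with pointwise versions by \citet{devroye} and \citet{gkp}. Nearest-neighbour and moving-window classifiers can be inconsistent in infinite dimensions \citep{cerou,abraham}. Rules based on Voronoi partitions are universally consistent on separable metric spaces \citep{hanneke,gw}. So neither the existence of a universal rule nor the possible failure of a centred kernel is new. Our contribution is that a kernel rule becomes universal through its random centre, that this property determines the noise law, and that the failure has an explicit form in a standard model.

\paragraph{The Brownian calculation.} \citet{hall} observed that nearest neighbours favour the population with smaller variance when the dimension grows and the sample size is fixed. Small balls around random centres of Gaussian measures were studied by \citet{dereich}. Theorem~\ref{thm:bm} is related to both, but allows a fixed distribution with $n\to\infty$, where the preferred volatility can lie in the interior of its range.

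\subsection{Does derandomization preserve universality?}

The $m$-RLCP method of \citet[Section 6.2]{hb} averages p-values over $m$ prototypes. Equivalently, it applies \eqref{eq:threshold} to the average $\bar F$ of $m$ copies of $\hF$. Under (i)--(iii), Appendix~\ref{app:suff} shows that $\E\|\hF-F_x\|_\infty\to0$ for almost every $x$. By the triangle inequality, the same holds for $\bar F$, so $m$-RLCP is universally locally valid for any sequence $m=m_n$.

Hore and Barber observe that $m$-RLCP resembles baseLCP with a different, data-dependent kernel. By Theorem~\ref{thm:bm}, no local and informative kernel that decreases with distance can reproduce its behaviour. The noise corrects which points count as neighbours, and that correction survives averaging.

\subsection{Can atoms be allowed?}

Random tie-breaking usually lets conformal methods handle atoms. It cannot remove the regularity assumption in \eqref{eq:universal}, and neither can any other modification of the threshold.

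\begin{proposition}\label{prop:atoms}
Consider any universally locally valid method, possibly randomized, whose output lies between $\{y:s(x,y)<\hq_n(x)\}$ and $\{y:s(x,y)\le\hq_n(x)\}$. There is a measurable $f$ such that, when $X$ is uniform on $[0,1)$ and the score equals $f(X)$,
\[\limsup_{n\to\infty}\E\big|\P\{Y_{n+1}\notin\hC_n(X_{n+1})\mid X_{n+1}\}-\alpha\big|\ge\min\{\alpha,1-\alpha\}.\]
\end{proposition}

The proof applies, at infinitely many scales, the standard fact that a finely varying function cannot be distinguished from noise \citep[see, e.g.,][]{barber20}.

\appendix
\section{Proofs}

\subsection{From weights to coverage, and the proof of Theorem~\ref{thm:finite}}

\begin{lemma}\label{lem:cdf}
Let $\mathcal G$ be generated by $X_1,\dots,X_{n+1}$ and $\xi$. If the weights and a continuous CDF $G$ are $\mathcal G$-measurable, then $|G(\hq_n)-(1-\alpha)|\le\|\hF-G\|_\infty$, and
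\[\E\big[\|\hF-G\|_\infty\mid\mathcal G\big]\le\sum_{i\le n}w_i\|F_{X_i}-G\|_\infty+w_{n+1}+4\Big(\sum_{i\le n}w_i^2\Big)^{1/2}.\]
\end{lemma}

\begin{proof}
We have $\hF(q)<1-\alpha$ for $q<\hq_n$, and $\hF(\hq_n)\ge1-\alpha$ if $\hq_n$ is finite. The first claim follows by continuity of $G$. For the second, write
\[\hF-G=\sum_{i\le n}w_i(F_{X_i}-G)-w_{n+1}G+\sum_{i\le n}w_i\big(\ind\{S_i\le\cdot\}-F_{X_i}\big).\]
The scores are independent given $\mathcal G$. By symmetrization, the last term has expected norm at most $2\E\sup_q|\sum_i\varepsilon_iw_i\ind\{S_i\le q\}|$, where the $\varepsilon_i$ are independent random signs. After sorting the scores, this supremum is bounded by a maximum of partial sums. Doob's inequality bounds its mean by $2(\sum_iw_i^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The joint density of $(X_1,\dots,X_{n+1},\tX_{n+1})$ with respect to $P_X^{n+1}\otimes\calN(0,h^2)^{\otimes\NN}$ is $H(X_{n+1},\tX_{n+1})$. Therefore, given the prototype and the unordered features, each point is the test point with probability equal to its weight. It follows that, for any CDF-valued map $G$,
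\[\E\sum_{i\le n+1}w_i^2=\E w_{n+1},\qquad
\E\sum_{i\le n+1}w_i\|F_{X_i}-G(\tX_{n+1})\|_\infty=\E\|F_{X_{n+1}}-G(\tX_{n+1})\|_\infty.\]
The triangle inequality now gives $\E\sum_iw_i\|F_{X_i}-F_{X_{n+1}}\|_\infty\le2\calR_F(h)$. Apply Lemma~\ref{lem:cdf} with the CDF $F_{X_{n+1}}$, and use Jensen's inequality and $\E w_{n+1}\le\sqrt{\E w_{n+1}}$. The last claim follows from Proposition~\ref{prop:diff}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: sufficiency}\label{app:suff}

Write $t=h_n^{-2}$. By (ii), there is a constant $C$ with $t\le C\log n$ for $n\ge2$. Apply Proposition~\ref{prop:diff} with $\phi(v)=F_v$, and also with $\phi(v)=v$ and the metric $\min\{1,\|v-v'\|\}$. Fix $x$ in the support of $P_X$ at which both conclusions hold. Almost every $x$ qualifies. All limits below are in probability, with $X_{n+1}=x$.

\emph{Step 1: the sample reproduces the normalizing constant.} Choose $\epsilon\in(0,1)$ with $2C\epsilon^2\le1/2$, and let $B$ be the ball of radius $\epsilon$ about $x$. Define
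\[Z_B=\int_BK\dd P_X,\qquad Q=\int_BK^2\dd P_X.\]
By the choice of $x$, we have $Z_B/Z=\mu_{x,h_n}(B)\to1$. Since $\E K(v)^2=e^{t\|v-x\|^2}$, we also have $\E Q\le e^{t\epsilon^2}$. Let $\Xi$ be the $P_X$-average of $\langle\xi,v-x\rangle$ over $v\in B$, so that $\E|\Xi|\le\epsilon$. Jensen's inequality gives
\[Z_B\ge P_X(B)\exp\{-t\epsilon^2/2+\sqrt t\,\Xi\}.\]
Combining these bounds,
\begin{equation}\label{eq:second}
\frac{1+Q}{nZ_B^2}\le\frac1n\exp\{2t\epsilon^2+O_P(\sqrt t)\}\le n^{-1/2+o_P(1)}\to0.
\end{equation}
Chebyshev's inequality, applied given $\xi$, shows that $\sum_{i\le n}K(X_i)\ind\{X_i\in B\}/(nZ_B)\to1$. Hence, with probability tending to one,
\begin{equation}\label{eq:wbound}
w_i\le\frac{2K(X_i)}{nZ}\quad\text{for all }i\le n+1.
\end{equation}

\emph{Step 2: the three terms of Lemma~\ref{lem:cdf} vanish.} For any $g\ge0$, the variable $\sum_{i\le n}K(X_i)g(X_i)/(nZ)$ has mean $\int g\dd\mu_{x,h_n}$ given $\xi$. So \eqref{eq:wbound}, Markov's inequality and the choice of $x$ give
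\[\sum_{i\le n}w_i\|F_{X_i}-F_x\|_\infty\to0,\qquad\sum_{i\le n}w_i\ind\{X_i\notin B\}\to0.\]
Likewise, $\sum_{i\le n}K(X_i)^2\ind\{X_i\in B\}/(nZ)^2$ has conditional mean $Q/(nZ^2)$, which vanishes by \eqref{eq:second}. Together with the second limit above, this gives $\sum_{i\le n}w_i^2\to0$. Finally, $K(x)=1$, so \eqref{eq:second} and \eqref{eq:wbound} give $w_{n+1}\to0$.

Lemma~\ref{lem:cdf} with $G=F_x$ now yields $\E\|\hF-F_x\|_\infty\to0$, since this norm is at most one. Hence $c_n(x)\to1-\alpha$. \qed

\paragraph{The finite-dimensional case.} Condition (ii) was used only for \eqref{eq:second}, and there we need only $Q/(nZ^2)\to0$ and $nZ\to\infty$. In $\RR^d$, with $\xi\in\RR^d$, we have
\[Q\le e^{\|\xi\|^2/2}Z,\qquad Z\ge e^{-1/2-\|\xi\|}\,P_X\{v:\|v-x\|\le h\}.\]
For any $P_X$ on $\RR^d$, $\liminf_{h\to0}h^{-d}P_X\{v:\|v-x\|\le h\}>0$ for almost every $x$ \citep{devroye}. So $nh_n^d\to\infty$ suffices.

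\subsection{Proof of Theorem~\ref{thm:main}: necessity}\label{app:nec}

We take $s(x,y)=y$. In Cases 1 and 3, the features determine a class $L\in\{0,1\}$, and $Y=L+U$ with $U$ an independent uniform variable on $[0,1]$. Such a distribution is regular. If the calibration points of class $0$ carry weight at least $1-\alpha$, then $\hq_n\le1$, and a test point of class $1$ has coverage zero.

\paragraph{Case 1: condition (i) fails.} Suppose $h_n\ge h_0>0$ along a subsequence. Let $\P\{L=1\}=\alpha/4$ and $X=\epsilon Le_1$, where $e_1$ is the first basis vector. At $x=\epsilon e_1$,
\[K(0)\ge\exp\{-\epsilon^2/(2h_0^2)-\epsilon|\xi_1|/h_0\}.\]
Choose $\epsilon$ so small that this bound is below $1/2$ with probability at most $(1-\alpha)/2$. When $K(0)\ge1/2$, the weight of class $0$ is at least $(1-\alpha/4)/(1+\alpha/4)-o_P(1)$, and this fraction exceeds $1-\alpha$. So $\E c_n(x)\le(1-\alpha)/2+o(1)$ along the subsequence, contradicting \eqref{eq:universal}.

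\paragraph{Case 2: condition (ii) fails.} Choose $2\le n_1<n_2<\cdots$ with
\[\beta_k^2:=k\,h_{n_k}^2\log n_k\le2^{-k}.\]
Index distinct basis vectors as $e_{k,j}$ for $j\le n_k^2$. Let $X=\sum_k\beta_ke_{k,I_k}$, where the $I_k$ are independent and uniform on $\{1,\dots,n_k^2\}$. Let $Y$ be uniform on $[0,1]$ and independent of $X$.

Take $n=n_k$ and $h=h_n$. With probability at least $1-1/n$, no calibration point shares the test point's index $I_k$. On that event, each $u_i=(X_i-X_{n+1})/h$ satisfies $\|u_i\|^2\ge2k\log n$. Given such features,
\[\P\{\langle\xi,u_i\rangle>\|u_i\|^2/4\}\le e^{-\|u_i\|^2/(32\tau^2)}\le n^{-k/(16\tau^2)}.\]
By a union bound, $K(X_i)\le n^{-k/2}$ for all $i\le n$ with probability tending to one. Thus $w_{n+1}\to1$ along this subsequence. The threshold is then infinite and the coverage is one, again contradicting \eqref{eq:universal}.

\paragraph{Case 3: conditions (i) and (ii) hold, but $\nu\ne\calN(0,1)$.} Let $h_n^{-2}\le C\log n$ as before.

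\emph{Step 1: one coordinate.} Let $\pi_1$ be uniform on $[-1,1]$, and let $\varphi$ be the standard Gaussian density. Draw $V\sim\pi_1$. Given $V+\xi_1=y$, draw $V'$ from the law proportional to $\varphi(y-v)\pi_1(\mathsf{d}v)$. We claim that $V'$ does not have law $\pi_1$.

Let $f_\nu$ and $f_\varphi$ be the densities of $\pi_1*\nu$ and $\pi_1*\calN(0,1)$. The density of $V'$ with respect to $\pi_1$ is $v\mapsto\int\varphi(y-v)f_\nu(y)/f_\varphi(y)\dd y$. If it equalled one almost everywhere, we would have
\[\int e^{vy}\varphi(y)\frac{f_\nu(y)}{f_\varphi(y)}\dd y=e^{v^2/2}\]
for almost every $v\in(-1,1)$, and hence by continuity for all such $v$. Uniqueness of moment generating functions would give $f_\nu=f_\varphi$. The characteristic function of $\pi_1$ has only isolated zeros, so this would force $\nu=\calN(0,1)$. This proves the claim.

There is therefore a function $g$ with $|g|\le1$, $\int g\dd\pi_1=0$ and $\E g(V')>0$. For $\eta\in(0,1/2]$, define $\pi_0=(1+\eta g)\pi_1$ and
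\[\Lambda(y)=\log\frac{\int\varphi(y-v)\pi_0(\mathsf{d}v)}{\int\varphi(y-v)\pi_1(\mathsf{d}v)}
=\log\big(1+\eta\,\E[g(V')\mid V+\xi_1=y]\big).\]
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we can fix $\eta$ so that
\[\delta:=\E\Lambda(V+\xi_1)\ge\eta\,\E g(V')-\eta^2>0.\]

\emph{Step 2: the distribution.} Split the coordinates into consecutive blocks of sizes $m_k=k!$. Choose increasing $n_k\ge2$ so that $\beta_k=h_{n_k}$ satisfies
\[8C\beta_1^2\le1/4,\qquad m_{k+1}\beta_{k+1}\le2^{-k}\beta_k.\]
Set $a_j=\beta_k$ for $j$ in block $k$. The $a_j$ beyond block $k$ sum to at most $2^{1-k}\beta_k$, and $\sum_ja_j\le2\beta_1$. Let $L$ be a fair coin. Given $L$, let $X=(a_jV_j)_{j\ge1}$ with $V_j$ i.i.d.\ from $\pi_L$. The support of $X$ is compact, and $X$ determines $L$ by the law of large numbers. Let $B=\{L=1\}$.

\emph{Step 3: the population weights.} Take $n=n_k$ and $h=\beta_k$, and draw the test point $(a_jV_j)_j$ from class $1$. Let $Z_l$ be the integral of $K$ under the feature law of class $l$. Both $K$ and these laws factor over coordinates, so we can bound $Z_0/Z_1$ in three parts.
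\begin{itemize}
\item Each coordinate before block $k$ contributes a factor of at least $1/2$, because $\pi_0\ge\pi_1/2$. There are $o(m_k)$ such coordinates.
\item Each coordinate $j$ in block $k$ contributes exactly $\exp\Lambda(V_j+\xi_j)$.
\item The later coordinates change $\log K$, uniformly on the support, by at most $\sum(2a_j^2/h^2+2a_j|\xi_j|/h)$. This sum has mean $O(2^{-k})$.
\end{itemize}
The law of large numbers gives $\log(Z_0/Z_1)\ge m_k(\delta+o_P(1))$, so $Z_1/Z_0\to0$ in probability.

\emph{Step 4: the sample weights.} On the support, $\|v-x\|\le4\beta_1$ and $|\langle\xi,v-x\rangle|\le2\sum_ja_j|\xi_j|<\infty$. Hence, uniformly in $v$,
\[n^{-1/4-o_P(1)}\le K(v)\le n^{o_P(1)}.\]
With $Z=(Z_0+Z_1)/2$, it follows that $nZ\to\infty$ and, by Chebyshev's inequality, that $\sum_{i\le n}K(X_i)/(nZ)\to1$. The class-$1$ part of this normalized sum has conditional mean $Z_1/(Z_0+Z_1)\to0$. So the weight of class $0$ tends to one, and the coverage on $B$ tends to zero along $(n_k)$. \qed

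\subsection{Proof of Theorem~\ref{thm:bm}}\label{app:bm}

We use two classical results. The first is de Bruijn's Tauberian theorem \citep[Theorem 4.12.9]{bgt}: for a nonnegative random variable $D$ and $\gamma>0$,
\begin{equation}\label{eq:tauber}
\log\E e^{-\lambda D}\sim-\gamma\sqrt\lambda\quad(\lambda\to\infty)
\quad\Longrightarrow\quad
\log\P\{D\le\epsilon\}\sim-\frac{\gamma^2}{4\epsilon}\quad(\epsilon\to0).
\end{equation}
The second concerns the empirical CDF $\Gamma_n$ of $n$ independent uniform variables with minimum $U_{(1)}$ \citep[Chapter 10]{sw}:
\begin{equation}\label{eq:ratio}
\sup_{0<u\le1}\frac{\Gamma_n(u)}{u}=O_P(1),\qquad\sup_{U_{(1)}\le u\le1}\frac{u}{\Gamma_n(u)}=O_P(1).
\end{equation}
Fix a test path $x$ for which $z_j=(x^{(j)})^2/\lambda_j$ satisfies $m^{-1}\sum_{j\le m}z_j\to\sigma^2$. Almost every path qualifies. Write $d=d_n$.

\emph{Step 1: the Laplace transform.} Let $M_{h,d}(u)=\E[e^{-D_1/(2h^2)}\mid\sigma_1=u]$ and $v_j=\pi h(j-1/2)$. Gaussian integration gives
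\[-h\log M_{h,d}(u)=\frac h2\sum_{j\le d}\log\Big(1+\frac{u^2}{v_j^2}\Big)+\frac h2\sum_{j\le d}\frac{z_j}{v_j^2+u^2}.\]
Let $h\to0$ with $dh\to\infty$. In the second sum we may replace $z_j$ by $\sigma^2$. Indeed, the coefficients $g_j=\ind\{j\le d\}/(v_j^2+u^2)$ are nonincreasing, and for each $\delta>0$ we have $|\sum_{j\le m}(z_j-\sigma^2)|\le\delta m+C_\delta$. Summation by parts bounds the error by $h(\delta\sum_jg_j+C_\delta g_1)=O(\delta)+o(1)$.

Both sums are now Riemann sums of monotone integrable functions, so
\begin{equation}\label{eq:laplace}
-h\log M_{h,d}(u)\to\frac1{2\pi}\int_0^\infty\left[\log\Big(1+\frac{u^2}{v^2}\Big)+\frac{\sigma^2}{v^2+u^2}\right]\mathsf{d}v=J(u),
\end{equation}
with $J$ as in \eqref{eq:J}. Each sum is monotone in $u$ and has a continuous limit, so the convergence is uniform on $[a,b]$. The function $J$ is strictly convex, and its minimizer on $[a,b]$ is $\sigma_*$. Put $J_*=J(\sigma_*)$.

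\emph{Step 2: small balls.} For a nonempty closed set $A\subseteq[a,b]$, let $J_A=\min_AJ$ and
\[G_d^A(\epsilon)=\P\{D_1\le\epsilon,\ \sigma_1\in A\},\qquad G_d=G_d^{[a,b]}.\]
Markov's inequality gives $G_d^A(\epsilon)\le e^{\epsilon/(2h^2)}\sup_{u\in A}M_{h,d}(u)$. Taking $h=\epsilon/J_A$,
\begin{equation}\label{eq:upper}
G_d^A(\epsilon)\le\exp\{-(J_A^2+o(1))/(2\epsilon)\}\qquad\text{as }\epsilon\to0,\ d\epsilon\to\infty.
\end{equation}
For a lower bound, take $d=\infty$ and integrate $M_{h,\infty}(u)$ over $u$. By the uniformity in \eqref{eq:laplace}, $\log\E e^{-\lambda D_1}\sim-J_*\sqrt{2\lambda}$. Discarding coordinates only reduces distances, so \eqref{eq:tauber} gives
\begin{equation}\label{eq:lower}
G_d(\epsilon)\ge G_\infty(\epsilon)=\exp\{-(J_*^2+o(1))/(2\epsilon)\}.
\end{equation}

\emph{Step 3: all sample neighbourhoods at once.} By \eqref{eq:local}, there is a deterministic sequence $\epsilon_n\to0$, not depending on $x$, such that $\sum_iw_i\ind\{D_i>\epsilon_n\}\to0$ in probability under the joint law. We may take $\epsilon_n\ge(\log n)^{-1/2}$. Let $\epsilon_n'=J_*^2/(4\log n)$. Since $d\epsilon_n'\to\infty$, \eqref{eq:upper} gives $nG_d(\epsilon_n')\to0$. Hence $D_{(1)}=\min_{i\le n}D_i$ exceeds $\epsilon_n'$ with probability tending to one.

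Take $A=\{u\in[a,b]:|u-\sigma_*|\ge\eta\}$, which we may assume is nonempty. Then $J_A>J_*$, so by \eqref{eq:upper} and \eqref{eq:lower}, $G_d^A/G_d\to0$ uniformly on $[\epsilon_n',\epsilon_n]$.

Let $N(\epsilon)$ count the $i\le n$ with $D_i\le\epsilon$, and let $N^A(\epsilon)$ count those that also have $\sigma_i\in A$. By the quantile transform, \eqref{eq:ratio} shows that $N^A/(nG_d^A)$ and $nG_d/N$ are $O_P(1)$, uniformly over $\epsilon\ge D_{(1)}$. Therefore
\begin{equation}\label{eq:allballs}
\sup_{D_{(1)}\le\epsilon\le\epsilon_n}\frac{N^A(\epsilon)}{N(\epsilon)}\to0\quad\text{in probability},
\end{equation}
where an empty supremum is zero. By dominated convergence, this also holds with the test path random.

The truncated weights $w_i\ind\{D_i\le\epsilon_n\}$, $i\le n$, are nonincreasing in $D_i$. They are thus a nonnegative combination of the vectors $(\ind\{D_i\le\epsilon\})_{i\le n}$ with $D_{(1)}\le\epsilon\le\epsilon_n$. Their total is at most one, so their mass on $\{i:\sigma_i\in A\}$ is at most the supremum in \eqref{eq:allballs}. This proves (a).

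\emph{Step 4: coverage.} The map $u\mapsto\Psi(\cdot/u^p)$ is uniformly continuous on $[a,b]$ in the supremum norm. Also, $w_{n+1}$ is the largest weight, so $\sum_iw_i^2\le w_{n+1}\to0$. Part (a) and Lemma~\ref{lem:cdf} give
\[\|\hF-\Psi(\cdot/\sigma_*^p)\|_\infty\to0\quad\text{in probability}.\]
Hence $\hq_n\to z\sigma_*^p$, which proves (b).

For (c), let $T_i^\circ=\Psi(|\zeta_{0,i}|/r(\sigma_i))$, where $\zeta_{0,i}=Y_i/\sigma_i^p$. These variables are i.i.d.\ with a continuous, strictly increasing CDF on $(0,1)$, and their $(1-\alpha)$-quantile is $\Psi(z')$. Since $T_{n+1}=\hF(S_{n+1}-)$, the last display gives $\E|T_{n+1}-T_{n+1}^\circ|\to0$. By exchangeability, $(n+1)^{-1}\sum_i|T_i-T_i^\circ|\to0$ in mean. The empirical quantile in \eqref{eq:cal} therefore converges in probability to $\Psi(z')$. With probability tending to one, calLCP covers exactly when $|\zeta_{0,n+1}|\le z'r(\sigma)$. Conditioning on $X_{n+1}$ proves (c). \qed

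\subsection{Proof of Proposition~\ref{prop:atoms}}

We choose nested partitions of $[0,1)$ into $m_1=1,m_2,\dots$ equal cells, together with sample sizes $n_1<n_2<\cdots$. Let $b_k$ be a random function that is constant on each cell of the $k$th partition, with all values independent fair bits. Define
\[f=\sum_{k\ge1}2^{-k}b_k,\qquad f_k=\sum_{l\le k}2^{-l}b_l,\qquad R_k=2^k(f-f_k).\]

Suppose $m_1,\dots,m_k$ have been chosen. For each of the finitely many possible $f_k$, let $P_k$ be the regular distribution with $X$ uniform and score $f_k(X)+2^{-k}U$, where $U$ is an independent uniform variable. Write $M_n=\ind\{Y_{n+1}\notin\hC_n(X_{n+1})\}$. Under $P_k$,
\[\P\big\{M_n\ne\ind\{U_{n+1}>1-\alpha\}\big\}=\E|c_n(X_{n+1})-(1-\alpha)|\to0.\]
Choose $n_k>n_{k-1}$ so that this probability is at most $2^{-k}$ for every $f_k$. Then let $m_{k+1}$ be a multiple of $m_k$ that is at least $2^k(n_k+1)^2$.

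Now draw $f$, and draw $n_k+1$ points with scores $f(X_i)$. With probability at least $1-2^{-k}$, their features occupy distinct cells of partition $k+1$. Given such features and $f_k$, the values $R_k(X_i)$ are independent and uniform, just like the $U_i$ under $P_k$. Averaging over $f$, we obtain
\[\P\big\{M_{n_k}\ne\ind\{R_k(X_{n_k+1})>1-\alpha\}\big\}\le2^{1-k}.\]
These bounds are summable, so the corresponding probabilities given $f$ tend to zero for almost every $f$. Fix such an $f$. Along $(n_k)$, the test-conditional miscoverage is within $o(1)$, in $L^1(P_X)$, of a function taking only the values $0$ and $1$. Its $L^1$ distance from $\alpha$ is therefore at least $\min\{\alpha,1-\alpha\}-o(1)$. \qed

\end{document}
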